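\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Dir}{\mathcal{D}}
\newcommand{\Bad}{\mathcal{B}}

\begin{document}

\title{Communication lower bounds for classical orthogonal reductions without forward progress}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dense eigensolvers create zeros by applying orthogonal transformations. The standard communication lower bound for such reductions assumes forward progress, meaning that an annihilated entry is never filled in again. Bulge chasing and Jacobi's method both violate this assumption. We prove lower bounds that allow fill-in and any elimination order. We assume exact arithmetic, and that each transformation of dense columns uses a classical matrix product.

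For almost every symmetric $n\times n$ matrix, any such reduction that leaves $z\geq 48n$ zeros in the lower triangle moves $\Omega(zn/\sqrt M)-O(N)$ words in total among processors with memory size $M$. Here $N$ counts the inputs, transformation coefficients, discarded zeros, and entries that are recomputed or obtained outside the linear updates. It is $O(n^2)$ per Jacobi sweep or band-halving stage. Consequently, on $p$ processors, the 2.5D eigensolver of Solomonik, Ballard, Demmel, and Hoefler has asymptotically optimal interprocessor communication among all such reductions with $N=o(n^2p^{1/3})$. The lower bounds extend to QR, Hessenberg, and bidiagonal reduction of square matrices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most algorithms for the eigenvalues of a dense symmetric matrix $A$ build an orthogonal matrix $V$, one rotation or block of reflections at a time, such that $V^TAV$ is sparse. The designer is free to choose the entries to annihilate, their order, the blocking, and the amount of fill-in. This freedom has repeatedly been used to save communication, most notably in successive band reduction~\cite{SBR,BDK}. Solomonik, Ballard, Demmel, and Hoefler~\cite{SBDH} used it to compute the eigenvalues of an $n\times n$ matrix on $p$ processors with $W=O(n^2/p^\delta)$ words of communication per processor. Their algorithm needs $M=O(n^2/p^{2(1-\delta)})$ words of memory per processor, for any $\delta\in[1/2,2/3]$.

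These costs equal those of classical matrix multiplication, for which $W=\Theta(n^3/(p\sqrt M))$ is optimal~\cite{HK,ITT}. Could a different elimination strategy do better? Ballard, Demmel, Holtz, and Schwartz~\cite{BDHS} extended the lower bound to orthogonal reductions that make \emph{forward progress}, that is, never destroy a zero they have created. Ballard, Demmel, and Dumitriu~\cite{BDD} point out that this covers the usual full-to-band reduction but not bulge chasing, and they ask for a bound for the eigenvalue problem that is independent of the algorithm. The assumption cannot simply be deleted, since bulge chasing can reuse data more often than the bound permits~\cite{BDK}.

We prove a bound that is independent of the elimination strategy. It applies to any sequence of rotations and blocked reflections, chosen with full knowledge of the input. Zeros may be created, exploited, and filled in again, and operations from different transformations may be interleaved freely. The main restriction is that a transformation acting on dense columns must evaluate part of one matrix product by the classical formula. Some such restriction is necessary, because fast matrix multiplication yields subcubic algorithms~\cite{DDH}.

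Suppose that such a reduction, in exact arithmetic, leaves $z\geq48n$ zeros in the lower triangle of a generic symmetric matrix. Let $F$ be its computation cost and $Q$ its traffic with a cache of size $H$, both per processor. We show that
\begin{align*}
pW+N&=\Omega\big(zn/\min(\sqrt M,F^{1/3})\big),\\
pQ+N&=\Omega\big(zn/\sqrt H\big).
\end{align*}
The size $N$ counts the inputs, the transformation coefficients, the discarded zeros, and any entries that are recomputed or obtained outside the linear updates. Thus, apart from this term, every zero costs $\Omega(n/\sqrt M)$ words, wherever it is placed.

A Jacobi sweep or a band-halving stage adds $O(n^2)$ to $N$. No reduction in our class that creates $\Omega(n^2)$ zeros with $N=o(n^2p^{1/3})$ improves asymptotically on the horizontal communication of~\cite{SBDH}, for any $\delta$. If its computation cost is $O(n^3/p)$, even unlimited memory cannot bring $W$ below $\Omega(n^2/p^{2/3})$.

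The proof counts dimensions where earlier proofs count operands. We attach to each coefficient the direction in which it turns the accumulated transformation. An inequality for subspaces limits the reuse of coefficients whose directions are linearly independent. A parameter count then shows that $\Omega(z)$ such coefficients must act on dense columns, even if the algorithm makes columns sparse temporarily in order to transform them cheaply.

\section{Theoretical Cost Model}
\label{sec:model}

We adopt the BSP model~\cite{Valiant} with a cache level, as in~\cite{SBDH}. Each of $p$ processors holds at most $M$ words, at most $H$ of them in its cache. Arithmetic takes place in cache. All we use about the costs $F\geq1$, $W$, and $Q$ is that each processor
\begin{itemize}
\item performs at most $F$ arithmetic operations,
\item sends and receives at most $W$ words,
\item moves at most $Q$ words into or out of its cache.
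\end{itemize}
We write $\Sym_n$ for the real symmetric $n\times n$ matrices with the Frobenius distance, and put
\[x\circ y=\tfrac12(xy^T+yx^T),\qquad x\wedge y=xy^T-yx^T.\]
Our statements concern one run on one input, in exact arithmetic. Every choice made in the run may depend on the input in any way.

\paragraph*{Transformations and sparsity}
A reduction of $A_0=A$ is a sequence of $T\geq1$ \emph{steps}
\[A_t=G_t^TA_{t-1}G_t,\]
where $G_t$ is orthogonal and equals the identity outside $J_t\times J_t$ for an index set $J_t$. We put $V_t=G_1\cdots G_t$.

The algorithm maintains a symmetric set of \emph{stored} positions, outside which the matrix is zero. Initially all positions are stored. Let $K_t$ consist of $J_t$ and all rows with a stored position in the columns $J_t$ before step $t$. The positions in $(K_t\times J_t)\cup(J_t\times K_t)$ are \emph{active}, and no other entries change. After the step, an active position is stored unless the algorithm \emph{drops} it, which it may do if the entry is zero. The step is \emph{dense} if $|K_t|>n/4$.

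\paragraph*{Words}
A \emph{matrix word} of step $t$ has a \emph{label} $\Lambda\in\Sym_n$ and holds the value $\mathrm{tr}(\Lambda A_{t-1})$. The inputs of the step are the stored active entries, with labels $e_i\circ e_j$. New words are formed by adding or subtracting two matrix words of the step, or by multiplying one by a scalar. Labels are combined in the same way.

For each active position $(i,j)$ that remains stored, at most one new word, with label $G_te_i\circ G_te_j$, is the output for that position. It is an input of the next step in which $(i,j)$ is active. The positions $(i,j)$ and $(j,i)$ may share a word. Words that are not needed do not have to be formed.

Any word that is not produced by these rules is \emph{introduced}: it appears on one processor at no cost. This is how we account for the entries of $A$, the coefficients of transformations, refilled zeros, the results of panel factorizations, and repeated computations of an output. An introduced matrix word may have any label.

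Each word is created once and may then be copied and moved at will. Operations may be ordered and distributed in any way that respects their data dependencies.

\paragraph*{Classical products}
Each dense step has a matrix $U=[u_1,\ldots,u_b]$ of \emph{coefficients}, whose columns are linearly independent and supported on $J_t$. Write $a_{ij}$ for the entries of $A_{t-1}$. The step is of one of two kinds.
\begin{itemize}
\item \emph{Full block.} The matrix $G_t$ fixes every vector orthogonal to the columns of $U$. The \emph{product} of the step is $A_{t-1}U$. Its entry $(i,l)$ is the sum of the terms $a_{ij}u_{jl}$ over $j\in J_t$. If $U[J_t,:]$ is lower trapezoidal with nonzero diagonal, the coefficients above the diagonal may be omitted, and those on the diagonal are then called \emph{pivots}.
\item \emph{Sparse block.} Here $U$ has any sparsity pattern, and one nonzero of each column is its pivot. We have $G_t=R_1\cdots R_b$ with $R_l=I-2u_lu_l^T/\|u_l\|^2$. Hence $G_t=I-YU^T$, where $y_l=2R_1\cdots R_{l-1}u_l/\|u_l\|^2$. The product of the step is $A_{t-1}-(A_{t-1}Y)U^T$. Its entry $(i,j)$ is the sum of $a_{ij}$ and the terms $-(A_{t-1}Y)_{il}u_{jl}$ with $u_{jl}\neq0$.
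\end{itemize}

We require that at least $n/8$ rows $i\in K_t$ of the product be computed \emph{classically}. This means that each term is formed from a matrix word with label $e_i\circ e_j$ or $e_i\circ y_l$, its \emph{operand}, by one multiplication with the coefficient. The terms of an entry are added in any order, and different entries share no operations. Within these rows, zeros of $A_{t-1}$ are treated like other entries. Multiplications by pivots equal to one may be skipped.

Coefficients are held in introduced words. One word may supply up to four coefficients, which allows for the repeated sine and cosine of a rotation. The rest of a dense step, and the whole of any other step, may use arbitrary linear formulas.

We call such a run a \emph{classical reduction}. Its \emph{size} is
\[N=n^2+T+\#\{\text{introduced words}\}+\#\{\text{drops}\}.\]

\paragraph*{Examples}
A plane rotation, or any explicitly stored orthogonal block, is a full block with $U=G_t[:,J_t]$. The usual symmetric rank-$2b$ Householder update is also a full block, because it begins by forming $A_{t-1}U$. A rotation that annihilates one entry adds $O(1)$ to $N$. Halving a band-width $b$ by bulge chasing takes $O(n^2/b^2)$ steps that add $O(b^2)$ each.

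It suffices that a prefix of an algorithm fit the model. For example, the left-looking reduction in~\cite{SBDH} multiplies the original entries of $A$ classically by each panel of Householder vectors. For band-width at most $n/8$, the panels within the first $n/4$ columns together form one full block. This single step has $N=O(n^2)$, and $A_1$ has $\Omega(n^2)$ zeros.

\section{Building Blocks}
\label{sec:blocks}

We need three tools: a description of how a transformation depends on its coefficients, a bound on reuse in terms of dimension, and some standard facts about parameter counting.

\subsection{Directions of Coefficients}

For a coefficient $c=u_{jl}$ that is not a pivot, define
\[(x_c,x_c')=\begin{cases}(e_j,\ u_l)&\text{in a full block},\\ (y_l,\ R_1\cdots R_{l-1}e_j)&\text{in a sparse block}.\end{cases}\]
Both vectors are supported on $J_t$. We call $x_c\wedge x_c'$ the \emph{direction} of $c$.

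\begin{lemma}\label{lem:dir}
Every dense step has the following properties.
\begin{enumerate}
\item In row $i$ of the product, $c$ multiplies an operand with label $e_i\circ x_c$. The matrix $e_i\circ x_c'$ is a linear combination of the labels of the operands of the same entry. The distinct vectors $x_c$ are linearly independent.
\item If $U$ and $G=G_t$ vary smoothly, with the kind, index set, pattern, and pivots fixed, then $\dot GG^T$ lies in the span of the directions.
\end{enumerate}
\end{lemma}
\begin{proof}
The first property follows from $u_l=\sum_ju_{jl}e_j$ and
\[R_1\cdots R_{l-1}e_j=e_j-\sum_{l'<l}u_{jl'}y_{l'}.\]
The $y_l$ are independent because $Y$ equals $U$ times an invertible triangular matrix.

For the second property, consider a full block and let $\mathcal U$ be the range of $U$. Any $v\perp\mathcal U$ extends to a smooth curve that stays orthogonal to $\mathcal U$. Differentiating $Gv=v$ gives
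\[\dot GG^Tv=\dot Gv=(I-G)\dot v\in\mathcal U.\]
So the skew-symmetric matrix $\dot GG^T$ is supported on $J_t\times J_t$ and vanishes as a form on $\mathcal U^\perp$. It is therefore a combination of the $e_j\wedge u_l$ with $j\in J_t$.

If $U$ is trapezoidal, then $\R^{J_t}$ is spanned by $u_1,\ldots,u_l$ and the $e_j$ with $j$ below the $l$th pivot. Since $u_l\wedge u_l=0$, induction on $l$ shows that the directions of the coefficients below the diagonal span $\R^{J_t}\wedge u_l$ for every $l$.

For a sparse block, apply this to each $R_l$, with the support of $u_l$ as index set and the pivot ordered first. The claim follows from
\[\dot GG^T=\sum_l(R_1\cdots R_{l-1})\,\dot R_lR_l^T\,(R_1\cdots R_{l-1})^T.\qedhere\]
\end{proof}

\subsection{A Reuse Inequality for Subspaces}

The Loomis--Whitney inequality~\cite{LW} says that a finite set of triples whose three coordinate-pair projections have sizes $s_1,s_2,s_3$ has at most $\sqrt{s_1s_2s_3}$ elements. It bounds the work that can be done with few operands~\cite{ITT}. A sequence of rotations, however, creates and discards an unlimited number of operands without any communication. What remains bounded is the dimension of the span of their labels.

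\begin{lemma}\label{lem:reuse}
Let $L$ be a space of symmetric matrices with $\dim L\leq d$, and let $L_x=\{y:x\circ y\in L\}$.
\begin{enumerate}
\item If $x_1,\ldots,x_m$ are linearly independent, then $\sum_a\dim L_{x_a}\leq2d$.
\item If $x_1\wedge x_1',\ldots,x_h\wedge x_h'$ are linearly independent, then
\[\sum_{a=1}^h\dim(L_{x_a}\cap L_{x_a'})\leq3d\sqrt h.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $x_1,\ldots,x_m$ to a basis and regard the basis vectors as variables. Then $x\circ y$ is a product of two linear polynomials. Fix a monomial order, and choose a basis of each $L_{x_a}$ with distinct leading variables. Multiplying this basis by $x_a$ gives elements of $L$ with distinct leading monomials. A quadratic monomial arises in this way for at most two values of $a$. Polynomials with distinct leading monomials are independent, which proves the first part.

For the second part, let $X_\ell$ be the span of all $x$ with $\dim L_x\geq\ell$. It has a basis of such vectors, so $\dim X_\ell\leq2d/\ell$. If the $a$th summand is at least $\ell$, then $x_a\wedge x_a'$ lies in $X_\ell\wedge X_\ell$, a space of dimension at most $2d^2/\ell^2$. By independence, at most $\min(h,2d^2/\ell^2)$ summands are at least $\ell$. Summing over $\ell\geq1$ gives at most
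\[\int_0^\infty\min(h,2d^2/s^2)\,ds=2\sqrt2\,d\sqrt h.\qedhere\]
\end{proof}

\subsection{Parameter Counting}

Proving that many operations are needed because many parameters are needed is a classical method in algebraic complexity~\cite{BCS}. We use it through the following facts from real algebraic geometry~\cite[Chs.~2 and~9]{BCR}.

\begin{lemma}\label{lem:semi}
Let $\Theta$ be a semialgebraic set and $f$ a semialgebraic map on $\Theta$.
\begin{enumerate}
\item The image $f(\Theta)$ is semialgebraic, and $\dim f(\Theta)\leq\dim\Theta$. If all fibers have dimension at most $m$, then $\dim\Theta\leq\dim f(\Theta)+m$.
\item The set $\Theta$ is a finite union of smooth semialgebraic manifolds. If $f$ is polynomial and its differential has rank at most $m$ at every point of each of them, then $\dim f(\Theta)\leq m$.
\item The set $\Theta$ is contained in an algebraic set of the same dimension.
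\end{enumerate}
\end{lemma}

\section{Lower Bounds for Orthogonal Reductions}
\label{sec:lb}

The bound of~\cite{BDHS} shows that, under forward progress, each word moved into a cache of size $H$ supports $O(\sqrt H)$ multiplications. The same technique needs no such assumption if blocks are so large that all intermediate products can be charged as memory traffic, but rotations create as many intermediates as they use operations. More recent work treats particular computations: the unblocked Householder kernels~\cite{Hourglass}, prescribed sequences of rotations~\cite{SL}, and Jacobi's method~\cite{DLSW}. For arithmetic alone, an early result that ranges over all elimination strategies is the optimality of Gaussian elimination among methods built from row and column operations~\cite{KK}.

Two obstacles arise without forward progress. First, reuse can be much greater than $\sqrt H$. Applying $H/4$ rotations to the same two columns takes $\Theta(nH)$ multiplications and only $O(n+H)$ transfers. We must therefore select the multiplications to be counted, and we will count those of coefficients with independent directions.

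Second, a step on sparse columns may cost almost nothing. An algorithm can sparsify a few columns, transform them cheaply, let them fill in, and move on to others. We handle this by cutting the history of each column into pieces that are treated as separate coordinates.

Throughout this section we fix a classical reduction and an integer $z$ with $48n\leq z\leq n^2$. We put
\begin{equation}\label{eq:kg}
k=\Big\lfloor\frac z{48n}\Big\rfloor,\qquad g=\Big\lceil\frac{kn^2}{64N}\Big\rceil .
\end{equation}
Thus $1\leq g\leq k\leq n/48$ and $k\geq z/(96n)$.

\subsection{Separating Dense and Sparse Columns}

Let $\nu_t(i)$ be the number of stored positions in column $i$ after step $t$. Let $\nu_t^+(i)$ count the positions in that column that are stored before step $t$ or active in it. Then $\nu_t^+(i)\geq\max(\nu_{t-1}(i),\nu_t(i))$, and $\nu_t^+(i)=|K_t|$ for $i\in J_t$. An active position that is not stored was dropped when it was last active, so
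\[\sum_{t,i}\big(\nu_t^+(i)-\nu_{t-1}(i)\big)\leq N.\]

Given a threshold $\tau$, we say that $i$ \emph{exits} at step $t$ if $\nu_{t-1}(i)\leq\tau<\nu_t^+(i)$. Averaging over $\tau\in[n/4,n/2]$ shows that some such $\tau$ has at most $4N/n$ exits. Fix this $\tau$, and define the sets of sparse columns after and during step $t$,
\[P_t=\{i:\nu_t(i)\leq\tau\},\qquad P_t^-=\{i:\nu_t^+(i)\leq\tau\}.\]
Then $P_0$ is empty, $P_t^-$ is $P_{t-1}$ without the exiting indices, and $P_t^-\subseteq P_t$.

We call step $t$ \emph{wide} if $|K_t|>\tau$ and \emph{narrow} otherwise. A wide step is dense and has $J_t\cap P_t^-=\emptyset$. A narrow step has $J_t\subseteq P_t^-$.

\begin{algorithm}[t]
\caption{$[E]\gets\text{Select-Checkpoints}((V_t),(P_t),k,g)$}
\label{alg:sel}
{\small
\begin{algorithmic}[1]
\State Let $E=\{0\}\subset\R^n$
\For{$t=1,\ldots,T$}
\While{the vectors $V_te_i$, $i\in P_t$, span at least $g$ dimensions modulo $E$}
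\State Mark $t$ as a checkpoint
\State Select $\min(g,k-\dim E)$ of these vectors that are independent modulo $E$, and add them to $E$
\If{$\dim E=k$} stop \EndIf
\EndWhile
\EndFor
\State Mark $T$ as a checkpoint
\end{algorithmic}}
\end{algorithm}

Algorithm~\ref{alg:sel}, which is used only in the analysis, collects vectors belonging to sparse columns into a subspace $E$. It marks at most $\lceil k/g\rceil\leq2k/g$ checkpoints. We ignore all steps after the last checkpoint. The checkpoints divide the remaining steps into \emph{epochs}, during each of which $E$ is constant. Before each step $t$ we have $\dim E<k$ and
\begin{equation}\label{eq:pool}
\dim\big(\mathrm{span}\{V_{t-1}e_i:i\in P_{t-1}\}\bmod E\big)\leq g-1.
\end{equation}
In particular, $|P_{t-1}|<2k$.

We \emph{cut} index $i$ just before each step at which it exits, and we cut every index between epochs. The cuts divide the histories of the $n$ indices into $n'$ \emph{strands}, which we use as the coordinates of $\R^{n'}$. Let $\Pi_t$ be the $n'\times n$ matrix that sends $e_i$ to the unit vector of the strand of $i$ at step $t$. Define
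\[\tilde G_t=I+\Pi_t(G_t-I)\Pi_t^T,\qquad\Phi_t=\tilde G_1\cdots\tilde G_{t-1}\Pi_t.\]
Then $\tilde G_t$ is orthogonal, $\tilde G_t\Pi_t=\Pi_tG_t$, and $\Phi_t$ has orthonormal columns.

Let $\Gamma_t$ be the product of the $\tilde G_s$ over the wide steps $s\leq t$, in order, and let $\Gamma$ be this product over all wide steps. If a strand of $i$ begins at step $t$, its \emph{initial vector} is $V_{t-1}e_i$. Let $V^*$ be the $n\times n'$ matrix of initial vectors.

\begin{lemma}\label{lem:strand}
There are at most $68N/n$ cuts, and the following hold.
\begin{enumerate}
\item If $i$ is not cut between steps $s<t$ and lies in none of $J_{s+1},\ldots,J_{t-1}$, then $\Phi_te_i=\Phi_sG_se_i$.
\item If step $t$ is wide and $i\in J_t$, then $\Phi_te_i=\Gamma_{t-1}\Pi_te_i$.
\item Suppose that $i\notin P_t^-$, and that $i\in P_t$ or $t$ is a checkpoint. Then $V_te_i=V^*\Gamma\Pi_te_i$. This expression involves only strands of the current epoch that have begun by step $t$.
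\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:kg}, the number of cuts is at most $4N/n+nk/g\leq68N/n$. The first property holds because $\tilde G_{s+1},\ldots,\tilde G_{t-1}$ fix $\Pi_te_i=\Pi_se_i$.

If $i\in P_s$ and $i$ is not cut between steps $s<t$, then it has not exited, so $i\in P_t^-$. Hence a narrow step shares no strand with a later wide step, and their matrices $\tilde G$ commute. We may therefore write
\[\tilde G_1\cdots\tilde G_t=\Gamma_t\Delta_t,\]
where $\Delta_t$ is the product over the narrow steps. If $i\notin P_t^-$, no narrow step up to $t$ has touched its strand, so $\Delta_{t-1}$ and $\Delta_t$ fix $\Pi_te_i$. This proves the second property.

Next, $V_{t-1}=V^*\Phi_t$ by induction on $t$. Indeed, $\Phi_te_i=\Pi_te_i$ if a strand of $i$ begins at step $t$, and $\Phi_te_i=\Phi_{t-1}G_{t-1}e_i$ otherwise. For $i\notin P_t^-$ it follows that
\[V_te_i=V^*\Gamma_t\Delta_t\Pi_te_i=V^*\Gamma_t\Pi_te_i.\]
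If also $i\in P_t$ or $t$ is a checkpoint, no later wide step touches the strand, so $\Gamma_t\Pi_te_i=\Gamma\Pi_te_i$. Finally, each step mixes only strands of its own epoch that have already begun.
\end{proof}

\subsection{Counting Independent Directions}

For a non-pivot coefficient $c$ of a wide step $t$, we call $\Phi_tx_c\wedge\Phi_tx_c'$ its \emph{lifted direction}. Let $\Dir$ be the span of all lifted directions.

\begin{lemma}\label{lem:count}
For each $n$ there is a proper algebraic subset $\Bad_n\subset\Sym_n$ with the following property. Suppose that $N\leq n^3$, and that $A_T$ is within distance $\eta\geq0$ of a matrix $B\in\Sym_n$ with $z$ zeros in its lower triangle. If $\mathrm{dist}(A,\Bad_n)>\eta$, then
\[\dim\Dir>kn/8\geq z/768.\]
\end{lemma}
\begin{proof}
Fix the discrete data of the reduction. These are $N$, $z$, $T$, the sets $J_t$, $P_t$, and $P_t^-$, the stored positions at all times, the kinds, patterns, and pivots of the dense steps, the checkpoints and selected indices, and the positions of the $z$ zeros of $B$. Since $T\leq N\leq n^3$, there are finitely many possibilities.

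Let $\Theta$ be the set of all sequences of matrices $G_t$ and $U$ of the given forms for which Algorithm~\ref{alg:sel} can make the given selections and $\dim\Dir\leq kn/8$. This set is semialgebraic. We show that its elements can reduce only a lower-dimensional set of matrices.

\emph{Wide steps.} Along any smooth curve in $\Theta$, the product rule and Lemma~\ref{lem:strand}(2) give
\[\dot\Gamma\Gamma^T=\sum_{t\text{ wide}}\Phi_t\,\dot G_tG_t^T\,\Phi_t^T.\]
This lies in $\Dir$ by Lemma~\ref{lem:dir}(2). Lemma~\ref{lem:semi}(2) then gives $\dim\Gamma(\Theta)\leq kn/8$.

\emph{Narrow steps.} We claim that $\Gamma$ and at most $kn/8+5k^2$ further real numbers determine all selected vectors, as well as the columns of $V_t$ modulo $E$ at every checkpoint.

Consider one epoch and work modulo its space $E$. At the start of the epoch, $E$ and all columns are known by induction, beginning with $V_0=I$. We maintain the initial vectors of the strands begun so far, and the span $\bar P$ of the columns indexed by $P_{t-1}$. By~\eqref{eq:pool}, $\dim\bar P\leq g-1$ before every step. We process step $t$ as follows.
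\begin{itemize}
\item Take the exits one at a time. The exiting column lies in $\bar P$, so $g-1$ numbers specify it. It is the initial vector of the new strand. The remaining columns span either $\bar P$ or a hyperplane in $\bar P$. Another $g-1$ numbers specify this subspace, which becomes the new $\bar P$.
\item Now $\bar P$ is the span of the columns indexed by $P_t^-$. The step leaves this span unchanged. A wide step does not touch these columns, and a narrow step only mixes them with each other.
\item The columns indexed by $P_t\setminus P_t^-$ are known by Lemma~\ref{lem:strand}(3). We add them to $\bar P$.
\end{itemize}
When $t$ is a checkpoint, Lemma~\ref{lem:strand}(3) gives all columns outside $P_t^-$. Fewer than $2k$ columns remain, and each needs at most $g-1$ numbers. Each vector selected at this checkpoint is then known modulo $E$, so at most $k$ more numbers determine it exactly. This gives the next space $E$.

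By~\eqref{eq:kg}, the total number of reals used is at most
\[2(g-1)\frac{4N}n+\frac{2k}g\cdot2k(g-1)+k^2\leq\frac{kn}8+5k^2,\]
which proves the claim. We identify $\R^n/E$ with $E^\perp$, take coordinates in reduced echelon bases, and pad with zeros. Then $\Gamma$ and these numbers form a semialgebraic map $f$ on $\Theta$ with
\begin{equation}\label{eq:params}
\dim f(\Theta)\leq kn/4+5k^2.
\end{equation}

\emph{Case 1: Algorithm~\ref{alg:sel} ends with $\dim E=k$.} Let $x=V_te_i$ be a selected vector. Column $i$ of $A_t$ has at most $\tau\leq n/2$ stored positions, and $Ax$ is a combination of the corresponding columns of $V_t$. Modulo the final $E$, the vector $Ax$ therefore lies in a subspace of dimension at most $n/2$ that is determined by the value of $f$.

The selected vectors form a basis of $E$. The off-diagonal block of a symmetric matrix with respect to $E\oplus E^\perp$ is arbitrary, so $A\mapsto(Ax\bmod E)_x$ maps $\Sym_n$ onto $(\R^n/E)^k$. Hence $A$ lies in a subspace of codimension at least $k(n/2-k)$ that is determined by the value of $f$.

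Apply Lemma~\ref{lem:semi}(1) to the semialgebraic set of pairs consisting of a value of $f$ and a matrix in its subspace. By~\eqref{eq:params}, the union of these subspaces has codimension at least
\[k(n/2-k)-(kn/4+5k^2)=kn/4-6k^2\geq kn/8.\]

\emph{Case 2: Algorithm~\ref{alg:sel} ends with $\dim E<k$.} Then $T$ is a checkpoint, so $V_T$ is determined by $f$ and at most $kn$ further numbers. Given $V_T$, the matrix $V_TBV_T^T$ lies in a known subspace of codimension $z\geq48kn$. This exceeds $kn/4+5k^2+kn$, so the union of these subspaces also has positive codimension. The input $A$ is within distance $\eta$ of $V_TBV_T^T$.

Take the union of these exceptional sets over all discrete data. By Lemma~\ref{lem:semi}(3) it lies in a proper algebraic set $\Bad_n$. In both cases, $\dim\Dir\leq kn/8$ implies $\mathrm{dist}(A,\Bad_n)\leq\eta$.
\end{proof}

\subsection{Reuse Within a Segment}

Choose non-pivot coefficients of wide steps whose lifted directions form a basis of $\Dir$. We call these coefficients \emph{essential}, and likewise their multiplications in the classically computed rows. There are at least $(n/8)\dim\Dir$ essential multiplications.

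If a word has label $\Lambda$ in step $t$, its \emph{lifted label} is $\Phi_t\Lambda\Phi_t^T$. A word that holds position $(i,j)$ between steps $s$ and $t$ has two lifted labels,
\[\Phi_sG_se_i\circ\Phi_sG_se_j\quad\text{and}\quad\Phi_te_i\circ\Phi_te_j.\]
The position is stored and inactive in between, so no intermediate step transforms $i$ or $j$. By Lemma~\ref{lem:strand}(1), the two labels agree unless $i$ or $j$ is cut in between. In that case we call the word \emph{renamed}. Each cut renames at most $2n$ words, so at most $136N$ words are renamed.

Following~\cite{HK,ITT}, we divide the execution of each processor into time intervals called \emph{segments}. Fix a level of storage, either the cache or the whole memory of the processor. A word \emph{crosses} a segment if it is in that storage at the start or end of the segment, or is moved in, moved out, or introduced during it. Charging for introduced words in this way is the device of imposed reads and writes from~\cite{BDHS}.

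\begin{lemma}\label{lem:seg}
If $w$ words cross a segment and $r$ renamed words are computed in it, then it contains at most $8(2w+r)\sqrt w$ essential multiplications.
\end{lemma}
\begin{proof}
Let $L$ be spanned by all lifted labels of crossing matrix words, and by the second lifted labels of the $r$ renamed words. Then $\dim L\leq d=2w+r$. All operations on matrix words are linear. By induction over the operations, every matrix word used in the segment has its lifted labels in $L$. Also, the segment uses at most $4w$ coefficients.

Call an entry of a product \emph{local} if all of its multiplications and additions take place in the segment. Suppose that an essential coefficient $c$ of step $t$ is used in a local entry in row $i$. By Lemma~\ref{lem:dir}(1), $L$ contains both
\[\Phi_te_i\circ\Phi_tx_c\quad\text{and}\quad\Phi_te_i\circ\Phi_tx_c'.\]
For different rows $i$, the vectors $\Phi_te_i$ are orthonormal. So the number of such rows is at most $\dim(L_{\Phi_tx_c}\cap L_{\Phi_tx_c'})$. The lifted directions of essential coefficients are independent, even across steps. By Lemma~\ref{lem:reuse}(2), local entries contain at most $3d\sqrt{4w}=6d\sqrt w$ essential multiplications.

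Now consider entries that have a multiplication in the segment but are not local. The operations of such an entry form a tree with nodes both inside and outside the segment. One of its terms or partial sums must therefore cross. Entries share no operations, so there are at most $w$ of them.

Let $\alpha_t$ of these entries belong to step $t$, and let the segment use $\beta_t$ coefficients of step $t$. An essential multiplication in one of these entries is determined by a triple: the row $i$, the vector $x_c$, and the column of the entry. Two of the projections of this set of triples have sizes at most $\alpha_t$ and $\beta_t$. By Lemmas~\ref{lem:dir}(1) and~\ref{lem:reuse}(1), there are at most $2d$ pairs $(i,x_c)$. The Loomis--Whitney and Cauchy--Schwarz inequalities bound the number of these multiplications by
\[\sum_t\sqrt{2d\,\alpha_t\beta_t}\leq\sqrt{2d\cdot w\cdot4w}\leq2d\sqrt w,\]
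where we used $2w\leq d$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{Complete Lower Bound}

We now combine the number of essential multiplications with the bound on their reuse.

\begin{theorem}\label{thm:main}
For each $n$ there is a proper algebraic subset $\Bad_n\subset\Sym_n$ with the following property. Consider a classical reduction of $A\in\Sym_n$ of size $N$, as defined in Section~\ref{sec:model}. Suppose that $A_T$ is within distance $\eta\geq0$ of a symmetric matrix with $z\geq48n$ zeros in its lower triangle, and that $\mathrm{dist}(A,\Bad_n)>\eta$. Then
\begin{align*}
pW+N&=\Omega\bigg(\frac{zn}{\min(\sqrt M,F^{1/3})}\bigg),\\
pQ+N&=\Omega\bigg(\frac{zn}{\sqrt H}\bigg).
\end{align*}
If $N\leq n^3$, then also $pF=\Omega(zn)$. All implied constants are absolute.
\end{theorem}
\begin{proof}
If $N>n^3$, the two communication bounds are trivial. Otherwise Lemma~\ref{lem:count} gives at least $zn/6144$ essential multiplications, which proves the bound on $F$.

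We may take all storage to be empty at the start and end of the run, since the input is introduced and the results can be discarded. Call each cache transfer and each introduction an \emph{event}. Divide the execution of each processor into segments of $H$ events, the last possibly shorter. Every segment has $w\leq3H$.

A processor with $m\leq H$ events has a single segment, with $w\leq m$. A processor with $m>H$ events has at most $2m/H$ segments. In both cases its values of $w$ sum to at most $6m$. There are at most $pQ+N$ events in total, and each renamed word is computed at most once. Lemma~\ref{lem:seg} therefore gives
\[\frac{zn}{6144}\leq8\sqrt{3H}\,\big(12(pQ+N)+136N\big).\]
The same argument for the whole memory, with sends and receives in place of cache transfers, gives $pW+N=\Omega(zn/\sqrt M)$.

Finally, as in~\cite{BDHLS}, treat the entire execution of a processor as one segment. Let it contain $\mu$ essential multiplications, and put $d=2w+r$. Then $\mu\leq F$ and $\mu\leq8d^{3/2}$, so $\mu\leq4F^{1/3}d$. Summing over the processors gives
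\[\frac{zn}{6144}\leq4F^{1/3}\big(2(pW+N)+136N\big).\qedhere\]
\end{proof}

For direct methods we take $\eta=0$, and the theorem holds for every input outside a set of measure zero. The case $\eta>0$ covers Jacobi's method with any ordering and stopping tolerance $\eta$. For fixed $n$ and a random input with a density, the probability that $\mathrm{dist}(A,\Bad_n)\leq\eta$ tends to zero with $\eta$.

The term $N$ can be absorbed when the transformations are kept for the computation of eigenvectors. Suppose that they occupy $N'$ words and that $N=O(n^2+N')$. Then $N=O(pM)$, and the bound takes the familiar form $W\geq\Omega(zn/(p\sqrt M))-O(M)$.

\begin{corollary}\label{cor:opt}
Let $p\to\infty$ with $p\leq n$. Consider classical reductions of matrices outside $\Bad_n$ that create $\Omega(n^2)$ zeros and have size $N=o(n^2p^{1/3})$.
\begin{enumerate}
\item If $M=O(n^2/p^{2(1-\delta)})$ for some $\delta\in[1/2,2/3]$, then $W=\Omega(n^2/p^\delta)$.
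\item If $F=O(n^3/p)$, then $W=\Omega(n^2/p^{2/3})$ for every $M$.
\end{enumerate}
The eigensolver of~\cite{SBDH} attains both bounds.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $pW+N=\Omega(n^2p^{1-\delta})$ in the first case and $pW+N=\Omega(n^2p^{1/3})$ in the second. Since $1-\delta\geq1/3$, the term $N$ is of lower order in both. The main theorem of~\cite{SBDH} gives $F=O(n^3/p)$ and $W=O(n^2/p^\delta)$ with the stated memory.
\end{proof}

The model of Section~\ref{sec:model} also applies to a general square matrix, with each step multiplying it on the right or on the left. For a right step, $K_t$ is the set of rows with a stored position in the columns $J_t$, and the active positions are $K_t\times J_t$. A left step is the transpose of a right step. A similarity transformation consists of one step of each type.

\begin{corollary}\label{cor:gen}
Theorem~\ref{thm:main} holds for classical reductions of general real $n\times n$ matrices, with $z$ counting all zeros and $\Bad_n$ a proper algebraic subset of $\R^{n\times n}$. In particular, it applies with $z=\Theta(n^2)$ to classical reductions to triangular, Hessenberg, or bidiagonal form.
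\end{corollary}
\begin{proof}
Embed the input $C$ as $A=\left[\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right]$, and consider only positions in the off-diagonal blocks. Each step becomes a similarity with $J_t$ in one half of the indices and $K_t$ in the other. Every position appears twice, so we double $N$. Each column still has $n$ positions, and we keep the definitions of $\tau$, $k$, and $g$. A checkpoint now cuts $2n$ indices, and Case~2 of Lemma~\ref{lem:count} needs $2kn$ further numbers. These changes affect only constants.

It remains to check Case~1 of Lemma~\ref{lem:count}. Each $V_t$ is block diagonal, so each selected vector lies in one half and $E=E'\oplus E''$ splits accordingly. The vectors $Ax\bmod E$ are given by two disjoint blocks of $C$, namely $(E')^\perp\times E''$ and $E'\times(E'')^\perp$. They therefore range independently over spaces of dimension at least $n-k$. Each is confined to a known subspace of dimension at most $n/2$, so the codimension is again at least $k(n/2-k)$. The rest of the proof is unchanged.
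\end{proof}

\section{Conclusion}
\label{sec:conc}

\begin{table}[t]
\centering
{\footnotesize
\begin{tabular}{|l|l|c|}
\hline
Result & Reductions covered & $W$\\
\hline
\cite{BDHS} & forward progress & $\Omega(n^2/p^\delta)-M$\\
Corollary~\ref{cor:opt} & classical, $N=o(n^2p^{1/3})$ & $\Omega(n^2/p^\delta)$\\
\cite{SBDH} & 2.5D eigensolver & $O(n^2/p^\delta)$\\
\hline
\end{tabular}}
\vspace{.1cm}
\caption{Horizontal communication for reducing a generic dense symmetric matrix, with $M=\Theta(n^2/p^{2(1-\delta)})$.}
\label{tab:comp}
\end{table}

Table~\ref{tab:comp} compares our bound with earlier results. The bound of~\cite{BDHS} is proportional to the arithmetic that a given algorithm performs, and it also applies to sparse inputs. Ours concerns generic dense inputs and is proportional to the number of zeros produced. It shows that within our class no choice of elimination order, intermediate sparsity pattern, or blocking reduces horizontal communication asymptotically below that of classical matrix multiplication.

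Several questions remain open.
\begin{itemize}
\item The bounds say nothing once $N$ reaches the order of $zn/\sqrt M$, or $zn/\sqrt H$ for the cache. Can very many discarded rotations or recomputed entries save communication?
\item We have no quantitative estimate of the distance from a typical matrix to $\Bad_n$, and we allow only exact zeros to be dropped. A floating-point version would have to address both points.
\item We prove no tradeoff between communication and synchronization, and no bound for inputs that are already banded.
\end{itemize}

\end{document}
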